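# A Sharp Threshold for Worst-Case Convergence of the Extended Barzilai-Borwein Method with Memory One on Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In 2010, Narushima, Wakamatsu and Yabe extended the Barzilai-Borwein method by taking a convex combination of Rayleigh quotients as the inverse step size. With memory one, their method gives a weight $\theta$ to the current quotient and $1-\theta$ to the previous one. We prove lower bounds for it on strictly convex quadratic functions, for every starting point whose gradient is nonzero and not an eigenvector. Let $\kappa$ be the ratio of the extreme eigenvalues present in that gradient. If $1/2<\theta<1$, the method always converges with exactly the worst-case factor $(\kappa-1)/(\kappa+1)$ of steepest descent. We give two-sided bounds at every iteration, with constants that depend only on the weight and on two normalized components of the initial gradient. The interval is sharp: in two dimensions, every other constant weight is strictly faster from almost every starting point. For $\theta=1/2$, the normalized gradients tend to a cycle whose period divides four. For arbitrary memory, a fixed positive weight on a current quotient with a fixed exponent gives a lower bound $\exp(-O(k^2))$, and an example attains this order.

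**Key words:** *Barzilai-Borwein method, gradient method with retards, lower bound, rate of convergence, Akaike-Forsythe theorem*

**Mathematics Subject Classification:** *90C20, 65K05, 65F10*

## 1 Introduction

We study the problem

$$\min\ f(x)=\frac12x^TAx-b^Tx, \tag{1.1}$$

where $A\in\mathbf R^{n\times n}$ is symmetric and positive definite. Writing $g_k=Ax_k-b$, a gradient method has the form

$$x_{k+1}=x_k-\frac1{\alpha_k}g_k. \tag{1.2}$$

Steepest descent takes the Rayleigh quotient of $A$ at $g_k$ for $\alpha_k$. Its worst-case convergence factor is $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number. Akaike [1] and Forsythe [6] showed that its normalized gradients asymptotically alternate between two directions in the plane of the extreme eigenvectors. Pronzato, Wynn and Zhigljavsky [12] and Huang, Dai, Liu and Zhang [8] extended this to families of step sizes computed from the current gradient. The actual factor of steepest descent depends on the starting point, and Yu [14] determined its essential infimum. Dai and Yang [5] designed a step size, also without memory, which tends to the best constant step size.

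Barzilai and Borwein [2] used the Rayleigh quotient at $g_{k-1}$ instead. In two dimensions their method is $R$-superlinearly convergent from almost every starting point [2, 4]. Friedlander, Martínez, Molina and Raydan [7] allowed longer retards. Narushima, Wakamatsu and Yabe [11] expected that combining several quotients would supply better curvature information, and introduced the *extended Barzilai-Borwein* (EBB) method

$$\alpha_k=\sum_{i=1}^{\ell}\phi_i\frac{g_{\nu_i(k)}^TA^{\rho_i(k)+1}g_{\nu_i(k)}}{g_{\nu_i(k)}^TA^{\rho_i(k)}g_{\nu_i(k)}},\qquad \phi_i\ge0,\quad\sum_{i=1}^\ell\phi_i=1. \tag{1.3}$$

Here $\max\{0,k-m\}\le\nu_i(k)\le k$, and the exponents $\rho_i(k)$ come from a list of $m$ integers. We call $m$ the memory. They proved global convergence for (1.1). They also proved $Q$-superlinear convergence when all quotients are retarded, the exponents are fixed and the normalized steps converge.

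Several lower bounds are now known for the Barzilai-Borwein method itself. Li and Sun [10] gave an orbit with factor $(\kappa-1)/(\kappa+1)$. This orbit needs exactly balanced initial components and is unstable. Yang and Yuan [13] proved that no orbit is slower. Li, Jiang and Hong [9] excluded superlinear convergence on certain open sets of matrices and starting points for each $n\ge4$, by a computer-assisted proof. These lower bounds concern specially chosen instances.

In this paper, we show that the EBB class contains methods for which the worst case is the only case. For $m=1$ there is a single exponent $\rho$, and (1.3) reads

$$\alpha_k=\theta_k\mu_k+(1-\theta_k)\mu_{k-1},\qquad \mu_k=\frac{g_k^TA^{\rho+1}g_k}{g_k^TA^\rho g_k},\qquad\mu_{-1}=\mu_0, \tag{1.4}$$

where $\theta_k$ is the total weight of the terms with $\nu_i(k)=k$. For $\rho=0$, the weights $1$ and $0$ give steepest descent and the Barzilai-Borwein method.

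We prove that a constant weight $\theta$ produces the factor $(\kappa-1)/(\kappa+1)$ on every nonterminating orbit of every problem (1.1) if and only if $1/2<\theta<1$. In this statement $\kappa$ refers to the eigenvalues present in $g_0$, so it is the condition number for almost every $x_0$. For these weights, no choice of spectrum and no random choice of starting point can improve the rate. In two dimensions, the combination is almost always strictly slower than both methods that it combines.

The main difficulty is that the monotone quantities of steepest descent are no longer monotone once a retard is present. Section 2 constructs a substitute and derives the exact rate, together with a four-step version of the Akaike-Forsythe theorem for $\theta=1/2$. Section 3 shows that the threshold $1/2$ cannot be lowered, and gives a bound of optimal order for arbitrary memory. Section 4 contains concluding remarks.

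## 2 Extended Barzilai-Borwein Method with Memory One

We analyze the following algorithm. Its weights may be chosen adaptively.

**Algorithm EBB1.**

**Step 0.** Choose $x_0$ and an integer $\rho$, and put $k=0$.

**Step 1.** If $g_k=0$, stop. Otherwise choose $\theta_k\in[0,1]$ and obtain $\alpha_k$ from (1.4).

**Step 2.** Obtain $x_{k+1}$ from (1.2), increase $k$ by one and return to Step 1.

If $g_0$ is an eigenvector, the algorithm stops after one step. We therefore make the following assumption throughout the paper.

**Assumption 2.1.** The vector $g_0$ is nonzero and is not an eigenvector of $A$.

Let $\|\cdot\|$ be the Euclidean norm, $\|g\|_\rho=\|A^{\rho/2}g\|$ and $t_+=\max\{t,0\}$. By projecting $g_0$ onto the eigenspaces of $A$, we can write

$$A^{\rho/2}g_k=\sum_{j=1}^Nd_j^kv_j,\qquad d_j^0>0,\qquad N\ge2,$$

where $v_1,\dots,v_N$ are orthonormal eigenvectors with eigenvalues $\lambda_1<\dots<\lambda_N$. From now on,

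$$\kappa=\frac{\lambda_N}{\lambda_1},\qquad c=\frac{\kappa-1}{\kappa+1},\qquad\bar\lambda=\frac{\lambda_1+\lambda_N}2 .$$

We move the spectrum to $[-1,1]$ by setting

$$\lambda_j=\bar\lambda(1+c\xi_j),\qquad\mu_k=\bar\lambda(1+cu_k),\qquad\alpha_k=\bar\lambda(1+ca_k).$$

Then $\xi_1=-1$, $\xi_N=1$, and (1.2) becomes

$$d_j^{k+1}=\Big(1-\frac{\lambda_j}{\alpha_k}\Big)d_j^k=\frac{c(a_k-\xi_j)}{1+ca_k}\,d_j^k. \tag{2.1}$$

As long as the first and last components are nonzero, every quotient in (1.3) lies in $(\lambda_1,\lambda_N)$. By induction, for both (1.3) and (1.4),

$$|u_k|<1,\qquad|a_k|<1,\qquad d_1^k>0,\qquad(-1)^kd_N^k>0\qquad\text{for all }k. \tag{2.2}$$

In particular, the iteration never stops.

Following Akaike [1], we regard $p_j^k=(d_j^k)^2/\|g_k\|_\rho^2$ as the probability that a random variable $\xi$ equals $\xi_j$. We denote the expectation by $E_k$, so that $u_k=E_k\xi$. Define

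$$B_k=E_k(\xi-a_k)^2,\qquad D_k=E_k(1-\xi^2),\qquad S_k=1-a_k^2,$$

$$r_k=\frac{B_k}{S_k},\qquad G_k=\frac{D_k}{S_k},\qquad W_k=2\sqrt{p_1^kp_N^k},\qquad\Lambda=\log\frac1{W_0}.$$

Thus $D_k\ge0$ measures the intermediate components, and $W_k\in(0,1]$ measures the two extreme ones. From (2.1) we get

$$p_j^{k+1}=\frac{(\xi_j-a_k)^2}{B_k}\,p_j^k,\qquad W_{k+1}=\frac{W_k}{r_k}. \tag{2.3}$$

Expanding $B_k$ gives

$$B_k=S_k+2a_k(a_k-u_k)-D_k. \tag{2.4}$$

Since $1-u_k\ge2p_1^k$ and $1+u_k\ge2p_N^k$, we also have

$$W_k^2\le1-u_k^2. \tag{2.5}$$

If $D_k=0$, then equality holds in (2.5). In that case $z_k=\operatorname{artanh}u_k$ equals $\frac12\log(p_N^k/p_1^k)$, and (2.3) gives

$$z_{k+1}=z_k-2\operatorname{artanh}a_k. \tag{2.6}$$

This is the logarithmic recurrence of [2, 4], written for a general step size.

To pass from the normalized quantities to $\|g_k\|_\rho$, we use

$$M_k=|d_1^k|^{(1+c)/2}|d_N^k|^{(1-c)/2},\qquad F(a)=\frac{(1+a)^{(1+c)/2}(1-a)^{(1-c)/2}}{1+ca}.$$

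This weighting and the inequality $F\le1$ are taken from Yang and Yuan [13, Lemmas 3 and 4].

**Lemma 2.2.** *For all $k$,*

$$M_{k+1}=cF(a_k)M_k,\qquad\frac{W_k}2\|g_k\|_\rho\le M_k\le\|g_k\|_\rho .$$

*Moreover, $1-a^2\le F(a)\le1$ on $[-1,1]$, and $F(a)=1$ only for $a=0$.*

*Proof.* The recurrence follows from (2.1). The ratio $M_k/\|g_k\|_\rho$ is a geometric mean of $\sqrt{p_1^k}$ and $\sqrt{p_N^k}$, both of which lie in $[W_k/2,1]$.

We have $F(\pm1)=0$. For $|a|<1$, give $1+a$ and $1-a$ the weights $(1+c)/2$ and $(1-c)/2$. Their arithmetic mean is $1+ca$, and their harmonic mean is $(1-a^2)/(1-ca)$. Hence $(1-a^2)/(1-c^2a^2)\le F(a)\le1$, with equality on the right only for $a=0$. □

### 2.1 Confinement to the Extreme Eigenvectors

For steepest descent $a_k=u_k$, so (2.4) gives $r_k\le1$. This is the variance bound of Bhatia and Davis [3], and it shows that $W_k$ is nondecreasing. With a retard, $W_k$ can decrease. We compensate for this by means of

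$$X_k=\frac{(u_{k-1}^2-u_k^2-D_k)_+}{2(1-\bar u_k^2)},\qquad\bar u_k=\frac{u_{k-1}+u_k}2,\qquad L_k=\frac{W_k}{1+X_k}.$$

Since $2(1-\bar u_k^2)\ge2-u_{k-1}^2-u_k^2\ge u_{k-1}^2-u_k^2$, we have $0\le X_k\le1$. Since $u_{-1}=u_0$, we have $X_0=0$ and $L_0=W_0$. Our aim is to prove that $L_k$ is nondecreasing when $\theta_k\ge1/2$.

We first record three relations for a single step. We omit the index $k$ and mark the index $k+1$ by a prime. Put $\delta=u-a$, and define $h$ by

$$E[(1-\xi^2)(\xi-a)]=Dh,$$

with $h=0$ if $D=0$. Then $|h|\le2$. By (2.3) and the Cauchy-Schwarz inequality,

$$BD'=E[(1-\xi^2)(\xi-a)^2]\ge Dh^2. \tag{2.7}$$

Let $V=E(\xi-u)^2=1-u^2-D$. We have $B(u-u')=-E[(\xi-u)(\xi-a)^2]$ and $(\xi-a)^2=1+a^2-2a\xi-(1-\xi^2)$. Therefore

$$B(u-u')=2aV+D(h-\delta). \tag{2.8}$$

Subtracting (2.8) from $2Bu$ and using $B=1-2au+a^2-D$, we obtain

$$B(u+u')=2\delta(1-au)-D(h+\delta)=\delta(B+S)-Dh. \tag{2.9}$$

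The next lemma is the central inequality. It holds for any $a_k\in(-1,1)$, however chosen.

**Lemma 2.3.** *We have*

$$r_k(1+X_{k+1})+\frac12(1-u_k^2)G_k\le\max\Big\{1,\ r_k+\frac12G_k\Big\}.$$

*The inequality is strict if $a_k(u_k-a_k)>0$.*

*Proof.* By (2.4), $S-B=D+2a\delta$. After multiplication by $S$, the assertion becomes

$$BX'+\frac12(1-u^2)D\le T,\qquad\text{where }T=\max\Big\{D+2a\delta,\ \frac D2\Big\}.$$

If $X'=0$, this is clear, and it is strict when $a\delta>0$.

Let $X'>0$. Then $|u'|<|u|$. The assertion is invariant under $(\xi,a)\mapsto(-\xi,-a)$, so we may assume $u>0$. Put

$$s=\frac{u+u'}2>0,\qquad e=\frac{u-u'}2>0,\qquad\text{so that }s+e=u.$$

By (2.7), $(1-s^2)BX'=2Bse-BD'/2\le2Bse-Dh^2/2$. Hence $T-BX'\ge K/(1-s^2)$, where

$$K=(1-s^2)T+\frac12Dh^2-2Bse .$$

It suffices to prove $K\ge(1-u^2)D/2$, with strict inequality when $0<a<u$. Note that (2.8) evaluates $2Be$ and (2.9) evaluates $2Bs$. We distinguish four cases.

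*Case (i): $a\le0$.* Here $\delta\ge u>s$. By (2.8) and $V\ge0$,

$$2Bse\le Ds(h-\delta)\le D(sh-s^2)\le\frac D2(h^2-s^2).$$

Since $T\ge D/2$, we get $K\ge D/2$.

*Case (ii): $a\ge u$.* Here $\delta\le0$. By the last expression in (2.9),

$$2Bse\le-Dhe\le\frac D2(h^2+e^2).$$

Since $T\ge D/2$, we get $K\ge(1-s^2-e^2)D/2\ge(1-u^2)D/2$.

*Case (iii): $0<a<u$ and $a(1-s^2)\ge e$.* Here $\delta>0$ and $T=D+2a\delta$. By (2.9),

$$K=2\delta\big[a(1-s^2)-e(1-au)\big]+D\Big[1-s^2+\frac{h^2}2+eh+e\delta\Big].$$

The first bracket is at least $eau>0$. The second is at least $1-s^2-e^2/2\ge1-u^2$. Thus $K>(1-u^2)D/2$.

*Case (iv): $0<a<u$ and $a(1-s^2)<e$.* Again $T=D+2a\delta$. By (2.8) and $V=1-u^2-D$,

$$K=2a\big[\delta(1-s^2)-s(1-u^2)\big]+D\Big[1-s^2+\frac{h^2}2-sh+s(u+a)\Big].$$

The first bracket is positive, because

$$\delta(1-s^2)>u(1-s^2)-e=s(1-us)\ge s(1-u^2).$$

Since $u+a\ge s$, the second bracket is at least $1-s^2/2\ge1/2$. Thus $K>D/2$. □

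The weight $1/2$ enters through the following lemma. We write $\psi_k=1-\theta_k$ and $\Delta_k=u_k-u_{k-1}$. By (1.4), $a_k=u_k-\psi_k\Delta_k$, and so

$$2a_k(a_k-u_k)=\psi_k(u_{k-1}^2-u_k^2)-\psi_k(1-2\psi_k)\Delta_k^2. \tag{2.10}$$

**Lemma 2.4.** *If $1/2\le\theta_k\le1$, then $r_k+G_k/2\le1+2\psi_kX_k$.*

*Proof.* By (2.4), (2.10) and $0\le\psi_k\le1/2$,

$$S_k\Big(r_k+\frac{G_k}2-1\Big)=2a_k(a_k-u_k)-\frac{D_k}2\le\psi_k(u_{k-1}^2-u_k^2-D_k).$$

If the left-hand side is not positive, there is nothing to prove. Otherwise $a_k$ has the same sign as $a_k-u_k=-\psi_k\Delta_k$. Then $\bar u_k-a_k=-(1/2-\psi_k)\Delta_k$ is zero or has this sign as well. Hence $|\bar u_k|\ge|a_k|$, that is, $S_k\ge1-\bar u_k^2$. Division by $S_k$ gives the result. □

Lemmas 2.3 and 2.4 lead to our first theorem.

**Theorem 2.5.** *Suppose that Assumption 2.1 holds and that $1/2\le\theta_k\le1$ for all $k$ in Algorithm EBB1. Then $L_k$ is nondecreasing, $W_k\ge W_0$ for all $k$, and*

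$$\sum_{k=0}^\infty\Big[\Big(\theta_k-\frac12\Big)X_k+\frac{W_0^2}4G_k\Big]\le\Lambda. \tag{2.11}$$

*In particular, $\sum_kp_j^k<\infty$ for $1<j<N$. Furthermore,*

$$\frac{W_0}2\Big(1+\frac4{(\kappa-1)W_0^2}\Big)^{-k}\le\frac{\|g_k\|_\rho}{\|g_0\|_\rho}\le\frac2{W_0}\,c^k, \tag{2.12}$$

*so the convergence is not $R$-superlinear.*

*Proof.* The two lemmas give

$$r_k(1+X_{k+1})\le1+2\psi_kX_k-\frac12(1-u_k^2)G_k .$$

Using (2.3) and $1+X_k\le2$, we obtain

$$\frac{L_k}{L_{k+1}}=\frac{r_k(1+X_{k+1})}{1+X_k}\le1-\Big(\theta_k-\frac12\Big)X_k-\frac14(1-u_k^2)G_k\le1. \tag{2.13}$$

Thus $W_0=L_0\le L_k\le W_k\le1$. By (2.5), $1-u_k^2\ge W_0^2$. Taking logarithms in (2.13) and summing gives (2.11). The intermediate probabilities are summable because $(1-\xi_j^2)p_j^k\le D_k\le G_k$.

The upper bound in (2.12) follows from Lemma 2.2 and $W_k\ge W_0$. For the lower bound, note that $a_k$ lies between $u_{k-1}$ and $u_k$, so that

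$$1-a_k^2\ge W_0^2. \tag{2.14}$$

Hence $1+a_k\ge W_0^2/2$, and (2.1) yields

$$\frac{d_1^k}{d_1^{k+1}}=1+\frac2{(\kappa-1)(1+a_k)}\le1+\frac4{(\kappa-1)W_0^2}.$$

It remains to use $\|g_k\|_\rho\ge d_1^k$ and $d_1^0\ge W_0\|g_0\|_\rho/2$. □

### 2.2 Exact Rate of Convergence

We now show that the upper bound in (2.12) describes every orbit when the weights stay away from $1/2$ and $1$. This is our main result.

**Theorem 2.6.** *Suppose that Assumption 2.1 holds, that $0<\varepsilon\le1/4$, and that $1/2+\varepsilon\le\theta_k\le1-\varepsilon$ for all $k$ in Algorithm EBB1. Then, for all $k\ge0$,*

$$\frac{W_0}2\exp\Big(-\frac{6\Lambda(1+2\Lambda)}{\varepsilon^2}\Big)\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\le\frac{\|g_k\|_\rho}{\|g_0\|_\rho}\le\frac2{W_0}\Big(\frac{\kappa-1}{\kappa+1}\Big)^k. \tag{2.15}$$

*Moreover, $\alpha_k\to(\lambda_1+\lambda_N)/2$, and there is a constant $\gamma>0$ such that*

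$$A^{\rho/2}g_k=\gamma c^k\big(v_1+(-1)^kv_N+o(1)\big). \tag{2.16}$$

*Consequently, with $x_*=A^{-1}b$,*

$$\lim_{k\to\infty}\frac{\|g_{k+1}\|}{\|g_k\|}=\lim_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}=\frac{\kappa-1}{\kappa+1}.$$

*Proof.* In view of Lemma 2.2, the task is to bound $\sum a_k^2$. We first bound the sums of $|1-r_k|$, $G_k$ and $\Delta_k^2$.

By (2.11), $\sum X_k\le\Lambda/\varepsilon$. By (2.3), for every $J$,

$$\sum_{k<J}(1-r_k)\le-\sum_{k<J}\log r_k=\log\frac{W_J}{W_0}\le\Lambda. \tag{2.17}$$

Lemma 2.4 gives $(r_k-1)_+\le X_k$. Therefore

$$\sum_k(1-r_k)_+\le\Lambda+\frac\Lambda\varepsilon,\qquad\sum_k|1-r_k|\le\frac{3\Lambda}\varepsilon. \tag{2.18}$$

Since $2\psi_k\le1-2\varepsilon$, the same lemma gives $G_k\le2(1-r_k)+2(1-2\varepsilon)X_k$. With (2.17), this implies

$$\sum_kG_k\le\frac{2\Lambda}\varepsilon. \tag{2.19}$$

Next, (2.4) and (2.10) yield

$$\psi_k(1-2\psi_k)\Delta_k^2=S_k(1-r_k)+\psi_k(u_{k-1}^2-u_k^2)-D_k\le(1-r_k)_++(1-2\varepsilon)X_k,$$

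where we used $u_{k-1}^2-u_k^2-D_k\le2X_k$. The right-hand sides sum to at most $2\Lambda/\varepsilon$. On the left, $\psi_k(1-2\psi_k)\ge\varepsilon(1-2\varepsilon)\ge\varepsilon/2$. Hence

$$\sum_k\Delta_k^2\le\frac{4\Lambda}{\varepsilon^2}. \tag{2.20}$$

We now relate $a_k$ to these three quantities. Divide (2.9) by $S$ and substitute $u+u'=2a+2\delta+\Delta'$. This gives

$$2ra=(1-r)\delta-r\Delta'-Gh .$$

Here $|\delta|=\psi|\Delta|\le1$ and $|h|\le2$. If $r\ge1/2$, it follows that $|a|\le|1-r|+|\Delta'|/2+2G$. If $r<1/2$, then $|a|<1<2|1-r|$. In both cases

$$|a|\le2|1-r|+2G+\frac{|\Delta'|}2 .$$

Multiplying by $|a|\le1$ and using $|a\Delta'|/2\le a^2/2+(\Delta')^2/8$, we obtain

$$a_k^2\le4|1-r_k|+4G_k+\frac14\Delta_{k+1}^2 .$$

By (2.18)–(2.20) and $\varepsilon\le1/4$,

$$\sum_ka_k^2\le\frac{20\Lambda}\varepsilon+\frac\Lambda{\varepsilon^2}\le\frac{6\Lambda}{\varepsilon^2}. \tag{2.21}$$

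For $0\le t<1$ we have $-(1-t)\log(1-t)\le t$, or equivalently $-\log(1-t)\le t\,(1-\log(1-t))$. With (2.14), this gives $-\log(1-a_k^2)\le(1+2\Lambda)a_k^2$. By Lemma 2.2 and (2.21), the sequence $M_k/c^k$ is nonincreasing, and its limit $\gamma$ satisfies

$$\gamma\ge M_0\prod_{k=0}^\infty(1-a_k^2)\ge\frac{W_0}2\|g_0\|_\rho\exp\Big(-\frac{6\Lambda(1+2\Lambda)}{\varepsilon^2}\Big).$$

Since $\|g_k\|_\rho\ge M_k\ge\gamma c^k$, the lower bound in (2.15) follows. The upper bound is (2.12).

Finally, (2.19)–(2.21) give $a_k\to0$, $u_k=a_k+\psi_k\Delta_k\to0$ and $D_k\to0$. Thus $\alpha_k\to\bar\lambda$, both $p_1^k$ and $p_N^k$ tend to $1/2$, and the other probabilities tend to zero. So $|d_1^k|/M_k\to1$ and $|d_N^k|/M_k\to1$, while $d_j^k/M_k\to0$ for $1<j<N$. The signs in (2.2) now give (2.16). The last assertion follows from (2.16), because $v_1$ and $v_N$ are orthogonal eigenvectors. □

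The constants in (2.15) depend only on $\varepsilon$ and $W_0$. Up to rounding, the number of iterations needed to reduce $\|g_k\|_\rho$ by a factor $\tau\in(0,1)$ is therefore

$$\frac{\log(1/\tau)+O(1+\Lambda^2)}{\log(1/c)},\qquad\text{where}\quad\frac1{\log(1/c)}\sim\frac\kappa2\quad(\kappa\to\infty).$$

The implied constant depends only on $\varepsilon$. The positions of the intermediate eigenvalues do not enter this estimate.

### 2.3 Equal Weights

For $\theta_k=1$, the limit is the two-cycle of Akaike and Forsythe. At the other end of the interval, a family of four-cycles appears.

**Theorem 2.7.** *Suppose that Assumption 2.1 holds and that $\theta_k=1/2$ for all $k$ in Algorithm EBB1. Then there are $U\in[0,\sqrt{1-W_0^2}\,]$ and an integer $k_0$ such that*

$$(\alpha_k,\alpha_{k+1},\alpha_{k+2},\alpha_{k+3})\to\bar\lambda\,(1,\ 1+cU,\ 1,\ 1-cU)$$

*as $k\to\infty$ with $k\equiv k_0\pmod4$. The vectors $g_k/\|g_k\|$ converge along each residue class modulo four, and*

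$$\lim_{k\to\infty}\frac{\|g_{k+4}\|}{\|g_k\|}=c^4\,\frac{1-U^2}{1-c^2U^2}.$$

*Proof.* Consider the states $(u_{k-1},p^k)$. The map from one state to the next is continuous on the set of pairs $(t,p)$ with $|t|<1$ and $p_1p_N>0$. The quantities $D_k$ and $L_k$ are continuous functions of the state there. By Theorem 2.5 and (2.5), the states remain in a compact subset of this set. Their set $\Omega$ of accumulation points is therefore nonempty, and the map takes $\Omega$ onto itself.

Theorem 2.5 also shows that $D_k\to0$ and that $L_k$ has a limit $L\ge W_0$. Hence each point of $\Omega$ lies on a two-sided orbit in $\Omega$ along which $D_k=0$ and $L_k=L$.

Fix such an orbit. Since $a_k=\bar u_k$, relations (2.4) and (2.10) give $1+X_k=\max\{1,r_k\}$. The equality $L_k=L_{k+1}$ then reads

$$r_k\max\{1,r_{k+1}\}=\max\{1,r_k\}. \tag{2.22}$$

This is equality in Lemma 2.3. If $r_k<1$, then $a_k(u_k-a_k)>0$ by (2.4), and that lemma would be strict. So $r_k\ge1$ for all $k$, and (2.22) gives $r_{k+1}\le1$ for all $k$. Thus $r_k=1$, $X_k=0$ and $W_k=L$. Equality holds in (2.5), so $|u_k|=U$ for all $k$, where $U=\sqrt{1-L^2}$.

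By (2.6), the pairs $(u_{k-1},u_k)$ on this orbit follow the cycle

$$(-U,U)\mapsto(U,U)\mapsto(U,-U)\mapsto(-U,-U)\mapsto(-U,U),$$

on which $a_k$ takes the values $0,U,0,-U$. When $D_k=0$, the value $u_k$ determines $p^k$. So $\Omega$ is this one cycle, which is a single point if $U=0$.

The original states approach the finite set $\Omega$, and by continuity they eventually follow its cyclic order. Together with the signs in (2.2), this proves the convergence along residue classes. By (2.1), both $d_1^{k+4}/d_1^k$ and $d_N^{k+4}/d_N^k$ tend to $c^4(1-U^2)/(1-c^2U^2)$. Since the other probabilities tend to zero, the last assertion follows. □

## 3 Sharpness of the Threshold and General Memory

The examples in this section have $N=2$ and $u_0\ne0$. If $n=2$ and $A$ has distinct eigenvalues, these conditions hold for every $x_0$ outside four lines.

### 3.1 Constant Weights

**Theorem 3.1.** *Suppose that $N=2$, $u_0\ne0$, and $\theta_k=\theta\in[0,1/2]\cup\{1\}$ for all $k$ in Algorithm EBB1. Then $\limsup_{k\to\infty}\|g_k\|^{1/k}<c$.*

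The cases $\theta=0$ and $\theta=1$ are known [1, 2, 4], and the proof covers them as well.

*Proof.* We first find $\eta>0$ such that

$$\max\{|a_k|,|a_{k+1}|\}\ge\eta\qquad\text{for all }k. \tag{3.1}$$

For $\theta=1$, (2.6) gives $a_k=(-1)^ku_0$. For $\theta=1/2$, it gives the periodic sequence $u_0,0,-u_0,0,\dots$. In both cases (3.1) holds.

Let $\theta<1/2$ and $\psi=1-\theta$. The pair $(u_{k-1},u_k)$ evolves under the map

$$\Phi(t,u)=\Big(u,\ \tanh\big(\operatorname{artanh}u-2\operatorname{artanh}(\theta u+\psi t)\big)\Big)$$

of $(-1,1)^2$. This map is injective, because its second component is strictly decreasing in $t$. It fixes the origin, where its Jacobian has the characteristic polynomial $\zeta^2-(1-2\theta)\zeta+2\psi$. The roots are nonreal and have modulus $\sqrt{2\psi}>1$. So the local inverse of $\Phi$ is a contraction in a suitable norm.

Hence there is an open ball $\mathcal B$ about the origin with $\mathcal B\subset\Phi(\mathcal B)$ and $(u_0,u_0)\notin\mathcal B$. By injectivity, no point outside $\mathcal B$ is mapped into $\mathcal B$. The orbit therefore never enters $\mathcal B$.

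If (3.1) failed for every $\eta$, then $a_k$ and $a_{k+1}$ would tend to zero along some sequence of indices. Along it, $\Delta_{k+1}\to0$ by (2.6). Then $u_k=a_{k+1}-\theta\Delta_{k+1}\to0$ and $u_{k-1}=(a_k-\theta u_k)/\psi\to0$, which is a contradiction. This proves (3.1).

By (3.1) and Lemma 2.2, there are $C>0$ and $q\in(0,c)$ with $M_k\le Cq^k$. We transfer this bound to $Y_k=\max\{|d_1^k|,|d_2^k|\}$. Every multiplier in (2.1) has modulus at most $\kappa$. Put $\sigma=q^2/\kappa^4$. For a given $k$, let $i$ be an index with $|d_i^k|=Y_k$, and let $j$ be the other index.

*Case (i): $|d_j^k|\ge\sigma^2Y_k$.* Then $M_k\ge\sigma^2Y_k$, so $Y_{k+2}\le\kappa^2\sigma^{-2}Cq^k$.

*Case (ii): $|d_j^k|<\sigma^2Y_k$.* Then $|d_j^{k+1}|\le\kappa\sigma^2Y_k$ and $|d_j^{k+2}|\le\kappa^2\sigma^2Y_k$. If $|d_i^{k+1}|\le\sigma Y_k$, we have $|d_i^{k+2}|\le\kappa\sigma Y_k$. Otherwise both $p_j^k$ and $p_j^{k+1}$ are at most $\kappa^2\sigma^2$. This gives $|\alpha_{k+1}-\lambda_i|\le\kappa^2\sigma^2(\lambda_2-\lambda_1)$, and hence

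$$|d_i^{k+2}|\le\kappa^3\sigma^2|d_i^{k+1}|\le\kappa^4\sigma^2Y_k.$$

In either event, $Y_{k+2}\le\kappa^4\sigma Y_k=q^2Y_k$.

The two cases give $Y_{k+2}\le\max\{\kappa^2\sigma^{-2}Cq^k,\ q^2Y_k\}$. By induction, $Y_k=O(q^k)$. □

Theorems 2.6 and 3.1 together give the characterization announced in Section 1.

**Corollary 3.2.** *Let $\theta_k=\theta\in[0,1]$ for all $k$ in Algorithm EBB1. The relation*

$$\lim_{k\to\infty}\|g_k\|^{1/k}=\frac{\kappa-1}{\kappa+1}$$

*holds for every problem (1.1) and every starting point satisfying Assumption 2.1 if and only if $1/2<\theta<1$.*

### 3.2 An Arbitrary Positive Current Weight

We return to the general rule (1.3). The following bound puts no condition on the memory, or on the retards and exponents of the remaining terms.

**Theorem 3.3.** *Suppose that Assumption 2.1 holds and that $\alpha_k$ is given by (1.3). Suppose that there are an integer $\rho$ and $\theta\in(0,1]$ such that, for every $k$, the terms with $\nu_i(k)=k$ and $\rho_i(k)=\rho$ have total weight at least $\theta$. Then*

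$$\frac{\|g_k\|_\rho}{\|g_0\|_\rho}\ge\frac{W_0}2\,(cW_0^2)^k\,\theta^{k^2}\qquad\text{for all }k.$$

*In particular, the $R$-order of convergence does not exceed one.*

*Proof.* Put $\psi=1-\theta$. We can write $a_k=\theta u_k+\psi t_k$ with $|t_k|\le1$. Then

$$S_k=\theta(1-u_k^2)+\psi(1-t_k^2)+\theta\psi(u_k-t_k)^2,$$

$$B_k=1-u_k^2-D_k+\psi^2(u_k-t_k)^2.$$

Thus $\theta B_k\le S_k$, and (2.3) gives $W_k\ge\theta^kW_0$. By (2.5), $S_k\ge\theta W_k^2\ge\theta^{2k+1}W_0^2$. Lemma 2.2 now yields

$$\|g_k\|_\rho\ge M_k\ge c^kM_0\prod_{j<k}S_j\ge\frac{W_0}2\|g_0\|_\rho\,(cW_0^2)^k\theta^{k^2}.\qquad\square$$

Our last example attains the order $k^2$ for every $\theta\in(0,1/2)$, already with memory one. It also shows that Theorem 2.5 fails if $1/2$ is replaced by any smaller number.

**Theorem 3.4.** *Suppose that $N=2$, $u_0\ne0$ and $0<\theta<1/2$. In (1.3), take $\ell=2$, a common exponent $\rho$, and*

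$$\phi_1=\theta,\qquad\phi_2=1-\theta,\qquad\nu_1(k)=k,\qquad\nu_2(k)=2\lfloor k/2\rfloor .$$

*Then*

$$\lim_{k\to\infty}\frac{\log\|g_k\|}{k^2}=-\frac18\log\frac{1-\theta}\theta .$$

*Proof.* This is (1.4) with $\theta_k=1$ for even $k$ and $\theta_k=\theta$ for odd $k$. Thus $a_{2j}=u_{2j}$, and (2.6) gives $u_{2j+1}=-u_{2j}$. It follows that $a_{2j+1}=(1-2\theta)u_{2j}$ and

$$z_{2j+2}=-z_{2j}-2\operatorname{artanh}\big((1-2\theta)u_{2j}\big).$$

So $z_{2j}$ alternates in sign, and $|z_{2j}|$ has positive, increasing increments. Hence $|u_{2j}|\to1$, and the increments tend to

$$\omega=2\operatorname{artanh}(1-2\theta)=\log\frac{1-\theta}{\theta}.$$

Therefore $|z_{2j}|=\omega j+o(j)$.

By (2.1), the logarithms of the moduli of the two multipliers at step $k$ are $\log(1\pm a_k)+O(1)$. They are bounded for odd $k$. For $k=2j$, the term $\log(1\pm a_k)$ equals $-2|z_{2j}|+O(1)$ if $\pm u_{2j}<0$, and is bounded otherwise. For each component, the first alternative occurs for all $j$ of one parity. The integers $0\le j<k/2$ of one parity sum to $k^2/16+O(k)$. Consequently $\log|d_i^k|=-\omega k^2/8+o(k^2)$ for $i=1,2$. □

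## 4 Concluding Remarks

We have shown that the global convergence theorem for the EBB method cannot be strengthened, for the whole class, to any rate better than the worst-case rate of steepest descent. This remains so even if the matrix and the starting point are chosen freely, subject to Assumption 2.1. With memory one and a constant current weight in $(1/2,1)$, every nonterminating orbit has exactly that rate, and no other constant weight has this property.

Our lower bounds require a positive weight on a current quotient. They do not cover the fully retarded choices tested numerically in [11], or nonquadratic functions. We do not know whether Theorem 2.5 remains true for longer memory when the current quotient keeps at least half of the weight. Lemma 2.3 is available in that setting, but Lemma 2.4 is not.
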